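# On the cost of estimating autoregressive energy-based models: a square-root law for ranking NCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking noise-contrastive estimation (RNCE) can be combined with conditional sequential Monte Carlo (SMC) to train autoregressive energy-based models. We determine, up to constants, how far the resulting method, SMC-RNCE, can be improved by any estimator that accesses the model by evaluating its factors. Consider a stable one-parameter model with $D$ features, a proposal within $\chi^2$-divergence $\varepsilon^2$ of each conditional, and the evaluation budget of $J$ negative samples per observation. For real-valued features or large alphabets, the minimax squared error exceeds the Cramér–Rao bound by a factor of order
$$1+\varepsilon\sqrt{D/J}.$$
For binary features, our lower bound loses only a logarithm. The optimal rate is attained by running SMC-RNCE on a suffix of each observation. Run on the whole observation, it can lose a factor of order $\varepsilon^2D/J$, whichever weight-based resampling scheme is used.

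## 1 Introduction

An autoregressive energy-based model (AR-EBM) is a product of $D$ unnormalised factors, each depending on one feature and on all the preceding ones. The factors are easy to evaluate, but their joint normalisation constant is not. Estimation therefore consumes two resources: data and factor evaluations.

Olmin et al. (2024) showed that RNCE is contrastive divergence (CD) with a conditional importance sampling kernel. When the proposal equals the model, its expected gradient is $J/(J+1)$ times the likelihood gradient, in any dimension. For sequential models they proposed SMC-RNCE, which uses a conditional SMC (CSMC) kernel, and they found large empirical gains on AR-EBMs.

Their connection suggests many further extensions, such as other resampling schemes, backward sampling, longer or persistent chains, and adaptive proposals. We ask how much all of these together can achieve when the proposal is imperfect. We answer by:

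- proving that every estimator with the budget of $J$ negative samples loses a factor of order $\varepsilon\sqrt{D/J}$ against the Cramér–Rao bound in the worst case (Theorem 3.1);
- showing that SMC-RNCE attains this bound when its budget is spent on a suffix of the features (Theorem 4.1);
- constructing a model on which full-length SMC-RNCE loses the square of this factor (Proposition 5.1).

Previous analyses concern particular estimators. They give efficiency guarantees for NCE and CD as the simulation effort grows (Ma and Collins, 2018; Riou-Durand and Chopin, 2018; Glaser et al., 2024), or exponential lower bounds for binary NCE with a poor proposal (Lee et al., 2023). For the CSMC kernel, a number of particles linear in $D$ suffices for uniform ergodicity under stability conditions (Lindsten et al., 2015; Andrieu et al., 2018). In strongly mixing Markov models, backward sampling works with a fixed number of particles (Lee et al., 2020). Our lower bound rules out a comparable remedy for estimating general AR-EBMs.

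The nearest lower bounds that we know of are for *sampling* sequences. Under a stability condition like ours, Golowich et al. (2026) show that particle filters without look-ahead need $\Omega(\log D/\log\log D)$ particles. Zhu and Lu (2026) prove oracle lower bounds for sampling with inaccurate reward models. These results do not bound estimation error, since an estimator receives exact samples for free and need not produce new ones. Our bound covers all adaptive estimators and is tight jointly in $D$, $J$ and $\varepsilon$.

## 2 Background

We observe $N$ independent sequences $x=x_{1:D}\in\mathcal X^D$ from
$$
p_\theta(x)=\frac1{Z_\theta}\prod_{d=1}^D\tilde p_\theta(x_d\mid x_{1:d-1}),\qquad
\tilde p_\theta(x_d\mid x_{1:d-1})=q(x_d\mid x_{1:d-1})\,w_d(x_{1:d})\,e^{\theta s_d(x_{1:d})}.
$$
Here $q$ is a known proposal, $w_d>0$ and $|s_d|\le1$. We write $S=\sum_d s_d$.

The scalar parameter lies in $\Theta=[-1/D,1/D]$, where zero represents a preliminary estimate to which $q$ has been adapted. A small parameter set only strengthens the lower bound, and Section 4 extends the upper bound to larger sets. Throughout, $D\ge2$, $J\ge1$ and $0<\varepsilon<1$.

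### 2.1 Stable models

Define the look-ahead functions $h_d(x_{1:d})=\mathbb E_q[\prod_{t>d}w_t\mid x_{1:d}]$, so that
$$p_0(x_d\mid x_{1:d-1})=q(x_d\mid x_{1:d-1})\,w_dh_d/h_{d-1}.$$
The class $\mathcal M(\varepsilon,\kappa)$ consists of the models that satisfy three conditions.

- **(A1) Proposal accuracy.** For every prefix, $\chi^2\big(p_0(\cdot\mid x_{1:d-1})\,\|\,q(\cdot\mid x_{1:d-1})\big)\le\varepsilon^2$.
- **(A2) Stability.** For every $d$, $\sup h_d\le\kappa\inf h_d$.
- **(A3) Information is spread over the features.** Let $1\le L\le D$ and let $y$ be any prefix of length $D-L$. For independent $X,X'\sim p_0(\cdot\mid y)$, the difference $\Delta=S(X)-S(X')$ satisfies $\mathbb E\Delta^2\ge L/\kappa$ and $\mathbb E\Delta^4\le\kappa L^2$.

By (A3), the Fisher information is of order $D$. The Cramér–Rao bound is thus of order $1/(ND)$.

### 2.2 Evaluation budget

One *evaluation* takes any prefix $x_{1:d}$ and returns $w_d(x_{1:d})$ and $s_d(x_{1:d})$. It reveals that factor, and its gradient, for every $\theta$. One pass of RNCE or SMC-RNCE with $J$ negative samples makes
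$$M:=(J+1)D$$
evaluations per observation.

We allow any randomised estimator that sees all the data and makes at most $NM$ evaluations in total, chosen adaptively. Sampling from $q$ and all other computation are free. The minimax risk is
$$
\mathcal R=\inf_{\hat\theta}\ \sup_{\mathcal M(\varepsilon,\kappa)}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta(\hat\theta-\theta)^2 .
$$

### 2.3 Conditional SMC

An SMC algorithm returns a weighted empirical distribution $\mu$ over paths, and an unbiased estimate $\hat Z$ of the normalisation constant $Z$ of its target. CSMC forces one path to equal a given $x$.

We use the extended-target identity of Andrieu et al. (2010, Section 4). If $x$ is drawn from the target and $\mu$ is then generated by CSMC, every $F\ge0$ satisfies
$$
\mathbb E\,F(x,\mu)=\mathbb E_{\rm SMC}\Big[\frac{\hat Z}{Z}\int F(z,\mu)\,\mu(\mathrm dz)\Big].\tag{1}
$$
In particular, the conditional law of $x$ given $\mu$ is $\mu$.

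## 3 A lower bound for all estimators

**Theorem 3.1 (Lower bound).** *Let $|\mathcal X|=A$ be even, $\kappa\ge50$ and $N\ge D^2$. Put $k=\lceil 6\log(10N)/\log A\rceil$. Then*
$$
\mathcal R\ \ge\ \frac{10^{-5}}{ND}\,\max\Big\{1,\ \frac{\varepsilon}{k}\sqrt{\frac{D}{J+1}}\Big\}.
$$
*This holds even if $q$ is uniform and $s_d=\sigma(x_d)$ for a known function $\sigma:\mathcal X\to\{\pm1\}$.*

The proof is in Appendices A.1–A.3.

We have $k=1$ as soon as $A\ge(10N)^6$. The bound with $k=1$ also holds for real-valued features, by identifying letters with intervals of equal length. For binary features, $k=O(\log N)$.

The idea is that an early feature can be favoured either by its own factor or by the factors that follow it. The tilt $e^{\theta\sigma(x_d)}$ is cancelled if the mean of each later weight moves by about $-\theta\sigma(x_d)/(D-d)$. We hide these small shifts in weight fluctuations of size $\varepsilon$.

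If all but about $L$ tilts are cancelled, an observation carries information of order $L$. At a typical prefix the shifts have random signs and sum to order $\theta/\sqrt L$, so an evaluation carries information of order $1/(\varepsilon^2L)$. The total per observation, $L+M/(\varepsilon^2L)$, is smallest at $L=\sqrt M/\varepsilon$. An adaptive estimator could search for prefixes where the shifts align. The proof prevents this by clipping them, and shows that the cancellation survives.

## 4 Attaining the bound with SMC-RNCE

The lower bound indicates that only about $\sqrt M/\varepsilon$ features are worth contrasting. We therefore keep the prefix of each observation fixed and spend the budget on the last $L$ features. This is a block update as in Singh et al. (2017), applied to the final block only.

> **Algorithm 1: CSMC on a suffix**
>
> **Input:** observation $x$, suffix length $L$, number of negative samples $K$.
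>
> 1. Split the last $L$ features into $T$ consecutive blocks of length $\lceil\varepsilon^{-2}\rceil$, the last possibly shorter. Start particles $\xi^0,\dots,\xi^K$ at $x_{1:D-L}$ with equal weights.
> 2. For $t=1,\dots,T$:
>    - Extend $\xi^0$ by block $t$ of $x$.
>    - Independently for $j=1,\dots,K$, draw one of the $K+1$ particles of stage $t-1$ according to its weight. Extend it by a block from $q$ to form $\xi^j$.
>    - Set normalised weights $W^j\propto\prod_{d\in\text{block }t}w_d(\xi^j_{1:d})$ for $j=0,\dots,K$.
> 3. Return $\mu=\sum_jW^j\delta_{\xi^j}$.

*Suffix SMC-RNCE* minimises, over $\Theta$, the average over the observations of the convex criterion
$$
\ell(\theta)=-\theta S(x)+\log\sum_{j=0}^KW^je^{\theta S(\xi^j)}.\tag{2}
$$
The common prefix cancels in (2), so the cost is $(K+1)L$ evaluations per observation. For $L=D$ and $T=1$, (2) is the RNCE criterion up to an additive constant. In general, $\ell'(0)$ is the CD-1 gradient of the CSMC kernel, with the final index marginalised.

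**Theorem 4.1 (Upper bound).** *For every feature space, every model in $\mathcal M(\varepsilon,\kappa)$, every $\theta\in\Theta$ and all $N,K\ge1$ and $1\le L\le D$, suffix SMC-RNCE satisfies*
$$
\mathbb E_\theta(\hat\theta-\theta)^2\le\frac{C\kappa}{NL}\exp\Big(\frac{60\kappa^5\lceil\varepsilon^2L\rceil}{K}\Big),
$$
*where $C$ is an absolute constant.*

The proof is in Appendix A.4. The constants are not optimised. Taking $K$ of order $\kappa^5\lceil\varepsilon^2L\rceil$ makes both cost and error polynomial in $\kappa$.

To meet the budget, choose
$$L=\min\{D,\lfloor\sqrt{M/3}/\varepsilon\rfloor\},\qquad K=\lceil\varepsilon^2L\rceil .$$
If $\varepsilon^2L\le1$, the cost is $2L\le M$. Otherwise it is at most $3\varepsilon^2L^2\le M$. Since $1/L\le\max\{1/D,\,4\varepsilon/\sqrt M\}$, the two theorems match.

**Corollary 4.2 (Square-root law).** *Let $\kappa\ge50$ and $N\ge D^2$. For real-valued features, or an even alphabet size $A\ge(10N)^6$,*
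$$
\mathcal R\ \asymp\ \frac1{ND}\Big(1+\varepsilon\sqrt{\frac DJ}\Big),
$$
*with constants depending only on $\kappa$. For every even alphabet size, the same holds up to a factor $O(\log N)$.*

The upper bound does not require a preliminary estimate to be supplied. Suppose that $\Theta$ is any compact interval, and that each of its points has a known proposal for which (A1)–(A3) hold with that point in the role of zero. Then a two-stage version has, as $N\to\infty$, at most twice the bound of Theorem 4.1 (Appendix A.5).

## 5 Insights from the bounds

### 5.1 Accuracy of the proposal

Proposition 5.1 of Olmin et al. (2024), for $q=p_\theta$, has no dependence on dimension. Corollary 4.2 shows how far dimension-free behaviour extends to imperfect proposals. An error within a constant of the Cramér–Rao bound is attainable over the class if and only if $J\gtrsim\varepsilon^2D$. For fixed $\varepsilon$, this means order $D^2$ evaluations per observation.

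Persistent chains, multi-step kernels, ancestor sampling and learned proposals all fall under Theorem 3.1 once their evaluations are counted.

### 5.2 Choice of resampling scheme

Better resampling cannot replace the restriction to a suffix. Consider SMC on all $D$ features with $J+1$ particles. The unnormalised weights start at $1/(J+1)$ and are multiplied by $w_d$ at step $d$.

Between steps, allow any randomised rule that chooses ancestors and new non-negative weights from the history of weights and ancestors. We require only *proper weighting*: the expected total weight of a particle's offspring equals its own weight. The conditional version is the one satisfying (1); see Finke et al. (2026) for conditional versions of general schemes. This covers systematic resampling, the adaptive resampling of Olmin et al. (2024), and no resampling, which is RNCE.

At $\theta=0$, the minimiser of (2) has asymptotic variance $1/(NI)$, where $I=\mathbb E_0\ell''(0)$.

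**Proposition 5.1 (Full-length SMC-RNCE).** *Let $x_d=(\sigma_d,\tau_d)\in\{\pm1\}^2$, let $q$ be uniform, and put $w_d=1+\varepsilon\tau_d$ and $s_d=\sigma_d$. This model is in $\mathcal M(\varepsilon,12)$. Every scheme described above has*
$$I\le4(J+1)/\varepsilon^2.$$
*Without resampling, $I\le\frac12JD\,e^{-\varepsilon^2D/6}$.*

The proof is in Appendix A.6. Path degeneracy has been quantified for particular schemes by Jacob et al. (2015) and Brown et al. (2021). The bound here is non-asymptotic and uniform over the schemes. Table 1 collects the results.

| Method | Error relative to the Cramér–Rao bound |
|---|---|
| RNCE | $\gtrsim e^{\varepsilon^2D/6}/J$ |
| Full-length SMC-RNCE, any scheme above | $\gtrsim\varepsilon^2D/J$ |
| Suffix SMC-RNCE | $\lesssim1+\varepsilon\sqrt{D/J}$ |
| Any estimator | $\gtrsim1+\varepsilon\sqrt{D/J}$ |

*Table 1: Worst-case squared error for real-valued features and large $N$, with $(J+1)D$ evaluations per observation.*

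### 5.3 Differentiating the normalisation estimate

We have used the kernel form of SMC-RNCE. One could instead differentiate $-\log\tilde p_\theta(x)+\log\hat Z_\theta^{\rm CSMC}$ with particles and ancestors held fixed. Such gradients are known to be biased in unconditional SMC (Corenflos et al., 2021), and conditioning does not remove the bias.

For example, take $\mathcal X=\{\pm1\}$, uniform $q$, $s_d=x_d$, $w_1=1+x_1/2$, $w_2=1/w_1$ and all other weights equal to one. Then $p_0=q$. With resampling at every step, the derivative at zero is $\sum_d(-x_d+\sum_jW_d^j\xi_d^j)$, using the particles and normalised weights of step $d$. The terms with $d\ge2$ have mean zero. If $u$ is the average of $J+1$ uniform signs, the first term has mean
$$
\mathbb E\,\frac{u+1/2}{1+u/2}=\frac12\,\mathbb E\,\frac{1-u^2}{1-u^2/4}>0.
$$
Hence the true parameter is not a stationary point of the expected update.

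## 6 Conclusion

We determined the minimax error of estimating a stable AR-EBM from a given number of factor evaluations. The loss $\varepsilon^2D/J$ of SMC-RNCE can be reduced to its square root, and no further, and a simple modification of SMC-RNCE achieves this.

The results are worst-case statements about a scalar parameter and black-box factors. Smoothness in $x$ or a mixing Markov structure may allow better rates. We leave open the sharp constants, and whether the logarithmic gap for small alphabets can be closed.

## A Theoretical derivations

The lower bound uses Le Cam's method with two priors (Tsybakov, 2009, Chapter 2). Hiding a parameter behind a rough random nuisance function is in the spirit of Robins and Ritov (1997). Size-biasing along the observed paths follows the spine construction of Lyons et al. (1995).

### A.1 Construction of the hard models

Let $q$ be uniform, let $\sigma$ equal $+1$ on half of $\mathcal X$ and $-1$ on the rest, and put $s_d=\sigma(x_d)$.

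First take $w\equiv1$. This model is in the class, because $\Delta$ is a sum of $2L$ independent signs, so that $\mathbb E\Delta^2=2L$ and $\mathbb E\Delta^4\le12L^2$. For $\theta=(ND)^{-1/2}\in\Theta$,
$$\mathrm{KL}(p_0^{\otimes N}\|p_\theta^{\otimes N})=ND\log\cosh\theta\le1/2.$$
Pinsker's inequality and the two-point bound give $\mathcal R\ge1/(16ND)$.

We may therefore assume that $(\varepsilon/k)\sqrt{D/(J+1)}\ge1$. Then $k\le D$, $\varepsilon\ge D^{-1/2}\ge1/N$ and $\varepsilon\sqrt M\ge1$. In Appendices A.1–A.3, set
$$
T=\lfloor D/k\rfloor,\qquad B=A^k\ge(10N)^6,\qquad\lambda=\frac{\sqrt M}{\varepsilon}\ge1,\qquad\delta^2=\frac1{10^4Nk\lambda}.
$$
Since $N\ge D^2$ and $1/\lambda\le\varepsilon^2$,
$$\delta D\le\varepsilon/100.\tag{3}$$
In particular, $\delta\in\Theta$.

**Lemma A.1 (Cancellation by small terms).** *There are functions $b_t(x_{1:tk})$, $1\le t\le T$, such that, with $R=S-\sum_tb_t$,*
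$$
\|b_t\|_\infty\le2\sqrt{k/\lambda},\qquad\sum_t\|b_t\|_\infty\le D,\qquad\mathbb E_qR=0,\qquad\mathbb E_qR^2\le6k\lambda.
$$

*Proof.* Let $Y_u$ be the sum of the signs in positions $(u-1)k+1,\dots,uk$. Define
$$U_t=\sum_{u\le t}\frac{Y_u}{T-u+1+\lambda},$$
and let $b_t$ be $U_t$ clipped to $[-c,c]$, where $c=2\sqrt{k/\lambda}$.

Each $Y_u$ appears in $T-u+1$ of the $U_t$. Hence $\sum_t\|b_t\|_\infty\le kT\le D$ and $\sum_tU_t=\sum_uY_u-\lambda U_T$. It follows that
$$R=\sum_{d>Tk}\sigma(x_d)+\lambda U_T+\sum_t(U_t-b_t).\tag{4}$$
This is odd in the signs, so $\mathbb E_qR=0$.

Comparison with an integral gives $v_t:=\mathbb E_qU_t^2\le k/(T-t+\lambda)$, and then $\sum_tv_t^2\le2k^2/\lambda$. The first two terms of (4) therefore each have $L^2(q)$ norm at most $\sqrt{k\lambda}$.

For the third term, use $(|u|-c)_+\le u^4/(8c^3)$. Even moments of a weighted sum of signs are at most the Gaussian ones, so $\mathbb E_qU_t^8\le105v_t^4$. Thus
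$$
\sum_t\|U_t-b_t\|_2\le\frac{\sqrt{105}}{8c^3}\cdot\frac{2k^2}{\lambda}\le0.33\sqrt{k\lambda}.
$$
Finally, $2.33^2<6$. ∎

Call a prefix $v$ of length $tk$, $1\le t\le T$, a *node*. For $\theta\in\{0,\delta\}$, define a prior $\Pi_\theta$ on the weights as follows. At the nodes, the weights are independent, with
$$
w(v)\in\{1-a,1+a\},\qquad a=\varepsilon/4,\qquad\mathbb E\,w(v)=m(v):=e^{-\theta b_t(v)}.
$$
All other weights equal one. This is possible because, by (3),
$$|m(v)-1|\le1.01\,\theta|b_t(v)|\le a/2.\tag{5}$$
Put $z_\theta=\mathbb E_qe^{\theta R}$. By Jensen's inequality, $z_\theta\ge1$.

### A.2 The hard models belong to the class

**Lemma A.2 (Typical weights).** *For $\theta\in\{0,\delta\}$ there is a set $\mathcal G$ of weights, with $\Pi_\theta(\mathcal G)\ge0.99$, on which:*

1. *the model is in $\mathcal M(\varepsilon,50)$;*
2. *$Z_\theta/z_\theta\ge1-1/(100N)$;*
3. *$p_\theta(x_{1:k})\le2/B$ for every $x_{1:k}$.*

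*Proof.* For $0\le t\le T$, a prefix $v$ of length $tk$, and each of the $D+1$ possible values $j$ of $S$, let
$$H_t(v,j)=\mathbb E_q\Big[\mathbf 1\{S=j\}\prod_{u=t+1}^Tw(X_{1:uk})\,\Big|\,v\Big].$$
Define the non-random $\bar H_t$ in the same way, with $m$ in place of $w$. By Lemma A.1,
$$e^{-\delta D}q(S=j\mid v)\le\bar H_t(v,j)\le e^{\delta D}q(S=j\mid v).\tag{6}$$

*Concentration.* Let $\eta=1/(400N^2)$. Each prefix $v$ of length $(t-1)k$, $1\le t\le T$, has $B$ extensions $v'$ of length $tk$. Let $\mathcal G$ be the event that, for all such $v$ and all $j$,
$$
\Big|\frac1B\sum_{v'}(w-m)(v')\Big|\le\eta,\qquad\Big|\frac1B\sum_{v'}(w-m)(v')\,\bar H_t(v',j)\Big|\le\eta.
$$
The summands are independent and centred, with ranges of length at most one. By Hoeffding's inequality,
$$\Pi_\theta(\mathcal G^c)\le2(D+2)B^De^{-2B\eta^2}.$$
Since $B\ge(10N)^6$ and $N\ge D^2\ge4$, we have $2B\eta^2\ge NB^{1/6}\ge(D+2)\log B$. So $\Pi_\theta(\mathcal G^c)\le2(D+2)/B^2<0.01$.

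Let $e_t=\max_v\sum_j|H_t(v,j)-\bar H_t(v,j)|$, so that $e_T=0$. We have
$$
(H_{t-1}-\bar H_{t-1})(v,j)=\frac1B\sum_{v'}\Big[w(v')(H_t-\bar H_t)(v',j)+(w-m)(v')\bar H_t(v',j)\Big].
$$
On $\mathcal G$, this gives $e_{t-1}\le(e^{\delta\|b_t\|_\infty}+\eta)e_t+(D+1)\eta$. Iterating,
$$e_t\le T(D+1)\eta\,e^{\delta D+T\eta}\le\gamma:=\frac1{200N}\qquad\text{for all }t.\tag{7}$$

*Conditions (A1) and (A2).* By (3), (6), (7) and $\varepsilon\ge1/N$, the function $h_{tk}=\sum_jH_t(\cdot,j)$ is within $\varepsilon/50$ of one. At a node, $w_dh_d$ therefore lies in $[1-0.28\varepsilon,\,1+0.28\varepsilon]$. At other prefixes it is an average of such values, or equals one. Hence every $h_{d-1}=\mathbb E_q[w_dh_d\mid x_{1:d-1}]$ lies in this interval too.

This proves (A2). The divergence in (A1) is
$$\mathrm{Var}_q(w_dh_d\mid x_{1:d-1})/h_{d-1}^2\le(0.28\varepsilon/0.72)^2\le\varepsilon^2 .$$

*Condition (A3).* Let $y$ have length $D-L$. If $D-L\ge Tk$, its completions are uniform and (A3) holds. Otherwise let $t$ be the least integer with $tk>D-L$. Then
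$$p_0(S=j\mid y)=\mathbb E_q[w(X_{1:tk})H_t(X_{1:tk},j)\mid y]\,/\,h_{D-L}(y).$$
Replace $H_t$ by $\bar H_t$ to obtain a measure $\nu$. By (7), this changes the law by at most $2\gamma$ in $\ell^1$. By (6), $\nu$ lies between $1/2$ and $2$ times the law of $S$ under $q(\cdot\mid y)$.

The product $\nu\otimes\nu$ is within $5\gamma\le1/(40L^2)$ of the law of $(S(X),S(X'))$ in $\ell^1$. Since $|\Delta|\le2L$ under both,
$$\mathbb E\Delta^2\ge L/2-0.1\ge L/50,\qquad\mathbb E\Delta^4\le48L^2+0.4L^2\le50L^2 .$$

*Claims 2 and 3.* We have $Z_\theta=\sum_je^{\theta j}H_0(\emptyset,j)$ and $z_\theta=\sum_je^{\theta j}\bar H_0(\emptyset,j)$. So $|Z_\theta-z_\theta|\le2\gamma$, which gives claim 2 because $z_\theta\ge1$. Finally,
$$p_\theta(x_{1:k})\le e^{2\delta D}\,\frac{w_kh_k}{Bh_0}\le\frac2B.\qquad∎$$

### A.3 Proof of Theorem 3.1

Fix an estimator. For $\theta\in\{0,\delta\}$, consider two joint laws of the weights and the data.

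- Under $P_\theta$, draw $w\sim\Pi_\theta$, and then draw $N$ observations from the resulting $p_\theta$.
- Under $Q_\theta$, first draw $N$ independent observations from $qe^{\theta R}/z_\theta$. Then draw the node weights independently. At a node that is a prefix of an observation, use the prior law multiplied by $w(v)/m(v)$. At other nodes, use the prior law.

Both laws also include the estimator's independent random seed.

*Step 1: $P_\theta$ is close to $Q_\theta$.* Let $\mathcal E$ be the event that the observations have distinct prefixes of length $k$. Given $w\in\mathcal G$, Lemma A.2 bounds the probability of $\mathcal E^c$ by $N^2/B<0.01$. So $P_\theta(\mathcal G\cap\mathcal E)\ge0.98$.

On $\mathcal E$ the observations $x^1,\dots,x^N$ share no node. Since $e^{\theta R}/\prod_tm=e^{\theta S}$, the density of $Q_\theta$ with respect to $\Pi_\theta\otimes q^{\otimes N}$ is there
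$$z_\theta^{-N}\prod_{i=1}^N\Big(e^{\theta S(x^i)}\prod_{t=1}^Tw(x^i_{1:tk})\Big).$$
The density of $P_\theta$ is the same with $Z_\theta$ in place of $z_\theta$. On $\mathcal G\cap\mathcal E$ we thus have $\mathrm dQ_\theta/\mathrm dP_\theta=(Z_\theta/z_\theta)^N\ge0.99$.

The two laws therefore share mass at least $0.97$ inside $\mathcal G$. For every event $F$,
$$P_\theta(F\cap\mathcal G)\ge Q_\theta(F)-0.03.\tag{8}$$

*Step 2: the estimator cannot distinguish $Q_0$ from $Q_\delta$.* We bound the KL divergence between the laws of its transcript, which consists of the seed, the data and the evaluation results.

Since $|\delta R|\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$, Lemma A.1 shows that the data contribute
$$N\log\mathbb E_qe^{\delta R}\le6N\delta^2k\lambda.$$

Given the data, the weights are independent under both laws. At a node $v$, the log-odds of $w(v)=1+a$ under the two priors differ by $2\,\mathrm{artanh}((m(v)-1)/a)$, with $m$ taken at $\theta=\delta$. By (5), this is at most $2.7\,\delta|b_t(v)|/a$ in absolute value. Size-biasing adds the same constant to both log-odds, so the bound also holds at observed nodes.

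Two Bernoulli laws whose log-odds differ by $u$ have KL divergence at most $u^2/8$. Given any past transcript, the next evaluation therefore contributes at most
$$\frac{\delta^2\max_t\|b_t\|_\infty^2}{a^2}\le\frac{64\,\delta^2k}{\lambda\varepsilon^2}.$$
Repeated evaluations, and evaluations away from the nodes, contribute nothing.

There are at most $NM=N\lambda^2\varepsilon^2$ evaluations. By the chain rule, the total divergence is at most $70N\delta^2k\lambda=0.007$. By Pinsker's inequality, the total variation distance is at most $0.06$.

*Step 3: conclusion.* Let $F_\theta=\{|\hat\theta-\theta|\ge\delta/2\}$. At least one of $F_0$ and $F_\delta$ always occurs, so $Q_0(F_0)+Q_\delta(F_\delta)\ge0.94$. By (8), $P_\theta(F_\theta\cap\mathcal G)\ge0.44$ for one of the two values of $\theta$.

Hence some fixed $w\in\mathcal G$ gives $F_\theta$ probability at least $0.44$. This model belongs to the class, and on it
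$$
\mathbb E_\theta(\hat\theta-\theta)^2\ge0.11\,\delta^2\ge\frac{10^{-5}\varepsilon}{Nk\sqrt M}=\frac{10^{-5}}{ND}\cdot\frac\varepsilon k\sqrt{\frac D{J+1}}.\qquad∎
$$

### A.4 Proof of Theorem 4.1

Here $T\le\lceil\varepsilon^2L\rceil$ is the number of blocks in Algorithm 1. Let block $t$ end at $d_t$, let $d_0=D-L$, and write $y=x_{1:d_0}$. Define
$$
f_t=\frac{h_{d_t}}{\sup h_{d_t}}\in[1/\kappa,1],\qquad
G_t=\frac{\sup h_{d_t}}{\sup h_{d_{t-1}}}\prod_{d\in\text{block }t}w_d,\qquad
\Gamma=\sum_{t=1}^TG_t.
$$
The weights of stage $t$ are proportional to $G_t$. Moreover,
$$f_T=1,\qquad f_{t-1}=\mathbb E_q[G_tf_t\mid x_{1:d_{t-1}}],\qquad p_0(\cdot\mid y)=q(\cdot\mid y)\prod_tG_t\big/f_0(y).$$

The conditional density ratio of block $t$ is $r_t=G_tf_t/f_{t-1}$, so $G_t\le\kappa r_t$. Applying (A1) one feature at a time gives
$$\mathbb E_{p_0}[r_t\mid x_{1:d_{t-1}}]=\mathbb E_q[r_t^2\mid x_{1:d_{t-1}}]\le(1+\varepsilon^2)^{\lceil\varepsilon^{-2}\rceil}\le e^2.$$
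Therefore
$$\mathbb E_{p_0}[\Gamma\mid y]\le e^2\kappa T.\tag{9}$$

The next lemma adapts the Jensen recursion of Lindsten et al. (2015). We keep the weights along the two paths instead of taking their suprema, which is what gives the dependence on $\varepsilon^2$.

**Lemma A.3 (Path-dependent minorisation).** *For every input $x$ and every bounded $\phi\ge0$,*
$$
\mathbb E[\mu(\phi)\mid x]\ge\mathbb E_{X'\sim p_0(\cdot\mid y)}\Big[\phi(X')\,e^{-\kappa(\Gamma(x)+\Gamma(X'))/K}\Big].
$$

*Proof.* Hold $x$ fixed. Put $\phi_T=\phi$ and, for a prefix $z$ of length $d_{t-1}$,
$$\phi_{t-1}(z)=\mathbb E_q\big[G_t\phi_t\,e^{-\kappa(G_t(x)+G_t)/K}\mid z\big].$$
Let $\mu_t$ be the weighted particle distribution at stage $t$, with $\mu_0=\delta_y$. Let $\Phi_t=\mu_t(\phi_t)/\mu_t(f_t)$.

Given stage $t-1$, the $K$ new free particles are independent with a common law $\nu$. This law satisfies $\rho:=\nu(G_tf_t)=\mu_{t-1}(f_{t-1})\ge1/\kappa$.

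Drop particle $0$ from the numerator of $\Phi_t$. In each remaining term, use $f_t\le1$ in the denominator for particle $0$ and for the particle of that term. Apply Jensen's inequality to the other $K-1$ particles. This gives
$$
\begin{aligned}
\mathbb E[\Phi_t\mid\text{stage }t-1]
&\ge K\int\frac{G_t\phi_t}{G_t(x)+G_t+(K-1)\rho}\,\mathrm d\nu\\
&\ge\frac1\rho\int G_t\phi_t\,e^{-\kappa(G_t(x)+G_t)/K}\,\mathrm d\nu=\Phi_{t-1}.
\end{aligned}
$$
So $\mathbb E[\mu(\phi)\mid x]=\mathbb E[\Phi_T\mid x]\ge\phi_0(y)/f_0(y)$, which is the claim. ∎

*Expected curvature.* Let $V=\mathrm{Var}_\mu(S)=\ell''(0)$. Apply (1) with target $p_0(\cdot\mid y)$, and then Lemma A.3:
$$
\mathbb E_0V=\tfrac12\,\mathbb E_0\int(S(x)-S(z))^2\mu(\mathrm dz)\ge\tfrac12\,\mathbb E[\Delta^2e^{-U}],\qquad U=\frac{\kappa(\Gamma(X)+\Gamma(X'))}K.
$$
Here $X,X'$ are independent completions of a common prefix drawn from $p_0$.

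By (9), $\mathbb EU\le15\kappa^2T/K$. With $u=60\kappa^5T/K$, Markov's inequality gives $\mathbb P(U>u)\le1/(4\kappa^3)$. By (A3) and the Cauchy–Schwarz inequality, $\mathbb E[\Delta^2\mathbf 1\{U>u\}]\le L/(2\kappa)$. Hence $\mathbb E_0V\ge Le^{-u}/(4\kappa)$.

On $\Theta$ we have $|\theta S|\le1$, so $p_\theta\ge e^{-2}p_0$ and
$$v:=\mathbb E_\theta V\ge Le^{-u-2}/(4\kappa).\tag{10}$$

*Moments of the gradient.* Let $\mu^\theta\propto e^{\theta S}\mu$. Algorithm 1 does not depend on $\theta$, so by (1) the law of $x$ given $\mu$ under $p_\theta$ is $\mu^\theta$. Since $\ell'(\theta)=\mu^\theta(S)-S(x)$ and $\ell''(\theta)=\mathrm{Var}_{\mu^\theta}(S)$,
$$\mathbb E_\theta\ell'(\theta)=0,\qquad\mathbb E_\theta\ell'(\theta)^2=\mathbb E_\theta\ell''(\theta).\tag{11}$$
Also $\mathrm d\mu^\theta/\mathrm d\mu\in[e^{-2},e^2]$, so $e^{-2}V\le\ell''\le e^2V$ throughout $\Theta$.

*Risk.* Let bars denote averages over the observations. Strong convexity and the optimality of $\hat\theta$ give $|\hat\theta-\theta|\le e^2|\bar\ell'(\theta)|/\bar V$ whenever $\bar V>0$. By (11), the event $\bar V\ge v/2$ contributes at most $4e^6/(Nv)$ to the risk.

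Since $0\le V\le L^2$, Chebyshev's inequality gives $\mathbb P_\theta(\bar V<v/2)\le4L^2/(Nv)$. The squared error never exceeds $4/D^2$, so this event contributes at most $16/(Nv)$. The theorem now follows from (10). ∎

### A.5 Larger parameter sets

Centre Algorithm 1 at any point of the compact interval $\Theta$. Minimise the criterion over all of $\Theta$ using half of the data, and call the result $\tilde\theta$.

Identity (11) still holds. The argument for (10) gives $\mathbb E_\theta\ell''\ge c>0$ on $\Theta$, where $c$ depends neither on $N$ nor on the particular model. By convexity, $\tilde\theta>\theta+1/D$ implies $\bar\ell'(\theta+1/D)\le0$. This average has mean at least $c/D$, and its terms are bounded by $2D$. Hoeffding's inequality makes the event exponentially unlikely in $N$, and the same holds for $\tilde\theta<\theta-1/D$.

Now apply Theorem 4.1 to the other half of the data, centred at $\tilde\theta$. The failure of the first stage adds only $o(1/N)$ to the risk. ∎

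### A.6 Proof of Proposition 5.1

In this model $h_d\equiv1$, the divergence in (A1) equals $\varepsilon^2$, and $\Delta$ is a sum of $2L$ independent signs. So the model is in $\mathcal M(\varepsilon,12)$.

Identity (11) uses only (1). Together with the usual central limit theorem for smooth convex criteria, it gives the asymptotic variance $1/(NI)$ whenever $I>0$. Since $Z=1$, (1) also gives $I=\mathbb E_{\rm SMC}[\hat Z\,\mathrm{Var}_\mu(S)]$. All expectations below refer to unconditional SMC.

Flipping $\sigma_d$ in every particle preserves the law of the system and the value of $\hat Z$. Cross terms therefore vanish, and
$$I=\sum_d\mathbb E[\hat Z\,\mathrm{Var}_\mu(\sigma_d)].$$
Fix $d$. For $t\ge d$, let $Y_t^\pm$ be the total unnormalised weight after step $t$ of the particles with $\sigma_d=\pm1$. Put $\Psi_t=2\sqrt{Y_t^+Y_t^-}$. Then
$$
\hat Z\,\mathrm{Var}_\mu(\sigma_d)=\frac{4Y_D^+Y_D^-}{Y_D^++Y_D^-}\le\Psi_D,\qquad\mathbb E\Psi_d\le\mathbb E[Y_d^++Y_d^-]=1.
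$$

The geometric mean is concave, so properly weighted resampling cannot increase the expectation of $\Psi$. If either group has zero weight, $\Psi$ remains zero.

Otherwise, suppose that the groups have $n^+$ and $n^-$ particles after resampling. The next step multiplies their weights by independent factors $1+\zeta^\pm$. Each $\zeta^\pm$ is $\varepsilon$ times a convex combination of $n^\pm$ independent signs, so it is centred and has variance at least $\varepsilon^2/n^\pm$.

We have $\sqrt{1+\zeta}\le1+\zeta/2-\zeta^2/12$ on $[-1,1]$, and $1/n^++1/n^-\ge4/(J+1)$. Hence
$$\mathbb E\Psi_{t+1}\le e^{-\varepsilon^2/(3(J+1))}\,\mathbb E\Psi_t .$$
Summing the geometric series over $d$ gives $I\le1+3(J+1)/\varepsilon^2\le4(J+1)/\varepsilon^2$.

Without resampling, the particles are independent. Write $\omega_0,\dots,\omega_J$ for their final unnormalised weights. Averaging over the signs $\sigma_d$ and using $\hat Z\ge2\sqrt{\omega_i\omega_j}$ gives
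$$
\mathbb E[\hat Z\,\mathrm{Var}_\mu(\sigma_d)]=\sum_{i\ne j}\mathbb E\frac{\omega_i\omega_j}{\hat Z}\le\frac J2\big(\mathbb E\sqrt{1+\varepsilon\tau_1}\big)^{2D}\le\frac J2e^{-\varepsilon^2D/6}.
$$
Summing over $d$ proves the second bound. ∎
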